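# Optimal near-linear excess risk bounds for epistemic uncertainty in approximate Bayesian inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information between the parameter and a test label is a standard measurement of epistemic uncertainty (EU) in approximate Bayesian inference. Futami et al. bounded it by the square root of the excess risk $\varepsilon$, for well-specified models with a sub-Gaussian log density ratio. In this work, we first replace $\sqrt\varepsilon$ by $\varepsilon\ln(1/\varepsilon)+\mathcal O(\varepsilon)$. The new bound holds for every posterior and needs no tail condition on the density ratio. It covers all classification models, log-concave likelihoods and regular one-parameter exponential families. Next, we determine the optimal bound, including its leading constant, for four classes of models. For $K$ classes it is $\varepsilon\ln\frac{2(K-1)}{\varepsilon\ln(K/\varepsilon)}+o(\varepsilon)$. Finally, we bound the EU of tempered variational inference in classification without assuming any excess risk bound, and show that the leading constant is again optimal.

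## 1 Introduction

A prediction can be uncertain because the labels are noisy or because the learner has seen too few of them. The second kind of uncertainty, epistemic uncertainty (EU), should vanish as data accumulate. Bayesian deep learning commonly measures it by the mutual information between the parameter and the label [4, 5]. The posterior used for this purpose comes from variational inference (VI), dropout or an ensemble, so results about exact Bayesian inference [3] do not describe how fast the measurement decreases.

Futami, Iwata, Ueda, Sato and Sugiyama [1] addressed this problem by comparing EU with the excess risk, which PAC-Bayesian theory controls; see also [2]. For the squared loss they obtained an identity. For the log loss, their Theorem 3 bounds the sum of the mutual information and the excess risk of the predictive distribution by $\sqrt{2\sigma_q^2\varepsilon}$. Here $\varepsilon$ is the excess risk and $\sigma_q^2$ is an averaged sub-Gaussian parameter.

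That theorem has two limitations. The square root halves the exponent of the convergence rate. Moreover, the sub-Gaussian parameter depends on the unknown data distribution and can be infinite, for instance when a softmax model is used and one class is impossible at some inputs.

We remove both limitations for the common likelihoods. Our contributions are as follows.

- We prove a non-asymptotic bound $\varepsilon\ln(1/\varepsilon)+\mathcal O(\varepsilon)$ on the same sum (Theorem 1). Its only assumption holds automatically for the standard classes of likelihoods, with constants that do not depend on the network or the posterior (Lemma 2).
- We find the asymptotically optimal bound for classification, log-concave regression, Gaussian regression with learned variance, and uniformly sub-Gaussian models (Theorem 2). None of these classes admits a linear bound.
- We derive an EU guarantee for tempered VI with the optimal leading constant. The lower bound is also attained by an exact Bayesian posterior (Theorem 3).

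## 2 Background of excess risks and epistemic uncertainty

### 2.1 Setting and epistemic uncertainty measurements

The training data $\mathbf Z^N=((X_n,Y_n))_{n\le N}$ and a test pair $(X,Y)$ are i.i.d. from $\nu$. The true conditional $\nu(y|x)$ and the model $p(y|x,\theta)$ are jointly measurable densities with respect to a $\sigma$-finite measure on $\mathcal Y$, and $\int$ denotes integration against that measure. A posterior $q(\theta|\mathbf z^N)$ is any probability kernel.

For fixed $(x,\mathbf z^N)$, we abbreviate
$$\nu=\nu(\cdot|x),\qquad p_\theta=p(\cdot|x,\theta),\qquad p^q=\mathbb E_qp_\theta,\qquad D(\theta)=\mathrm{KL}(\nu|p_\theta).$$
Following [1], the **excess risk**, **prediction excess risk** and **Bayesian excess risk** for the log loss are
$$\mathrm{ER}(x,\mathbf z^N)=\mathbb E_qD(\theta),\quad \mathrm{PER}(x,\mathbf z^N)=\mathrm{KL}(\nu|p^q),\quad \mathrm{BER}(x,\mathbf z^N)=\mathbb E_q\mathrm{KL}(p_\theta|p^q).\tag{1}$$
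BER is the mutual information $I(\theta;Y|x,\mathbf z^N)$ under $q(\theta|\mathbf z^N)p(y|x,\theta)$. Written without arguments, the three symbols denote averages over $(X,\mathbf Z^N)$. Jensen's inequality gives $\mathrm{PER}\le\mathrm{ER}$, both conditionally and on average.

We measure ER from the Bayes risk. This agrees with [1] when the model is well specified, meaning that $\nu(y|x)=p(y|x,\theta^*)$ for some $\theta^*$.

### 2.2 PAC-Bayesian theory and the square-root bound

PAC-Bayesian theory [6] supplies, under various conditions, bounds of the form
$$\mathrm{ER}\le C_1\ln N/N^\alpha.\tag{2}$$
Let $\ell_\theta=\ln(p_\theta(Y)/\nu(Y))$ with $Y\sim p_\theta$. Theorem 3 of [1] assumes a well-specified model and
$$\ln\mathbb E\,e^{\rho(\ell_\theta-\mathbb E\ell_\theta)}\le\rho^2\sigma^2(x,\theta)/2\tag{3}$$
for all $\rho\le0$. If the average of $\sigma^2(X,\theta)$ is below $\sigma_q^2$, it concludes that
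$$\mathrm{PER}+\mathrm{BER}\le\sqrt{2\sigma_q^2\,\mathrm{ER}}.\tag{4}$$
Under Eq. (2), the resulting rate is $\sqrt{\ln N/N^\alpha}$. An exception is the Gaussian likelihood with known variance, where $\sigma_q^2$ is itself of order ER and Eq. (4) is already linear.

## 3 Analysis of epistemic uncertainty based on likelihood envelopes

This section answers three questions. **(Q1)** Can EU be bounded almost linearly in the excess risk, without Eq. (3)? **(Q2)** What is the best possible bound? **(Q3)** What can be guaranteed for VI without assuming Eq. (2)? Proofs not given here are in Appendix A.

### 3.1 Relation between Bayesian excess risk and a floored density ratio

The proof of Eq. (4) bounds BER by $\mathbb E_q\mathrm{KL}(p_\theta|\nu)$, which is large when the model puts mass where $\nu$ is very small. We instead compare $p_\theta$ with $\nu\vee b=\max\{\nu,b\}$, where the floor $b$ is a function of small total mass.

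For the application to VI, we allow divergences weaker than $D$. Put $D_0=D$ and
$$D_\beta(\theta)=\frac1\beta\Big(1-\int\nu^{1-\beta}p_\theta^\beta\Big),\qquad0<\beta<1.$$
Thus $D_{1/2}=\int(\sqrt\nu-\sqrt{p_\theta})^2$ is the squared Hellinger distance. Let $\lambda_\beta$ be the least number in $[2,\infty)$ such that $e^{(1-\beta)\lambda}\ge1+\lambda+\lambda^2$ for all $\lambda\ge\lambda_\beta$. For example, $\lambda_0=2$ and $\lambda_{1/2}\le10$.

**Lemma 1.** *Fix $(x,\mathbf z^N)$, $\beta\in[0,1)$ and $\lambda\ge\lambda_\beta$. For any model, any posterior and any integrable $b\ge0$,*
$$\mathrm{BER}(x,\mathbf z^N)\le\lambda\,\mathbb E_qD_\beta(\theta)+\int b+\mathbb E_q\int p_\theta\Big(\ln\frac{p_\theta}{\nu\vee b}-\lambda\Big)_+.\tag{5}$$

### 3.2 Near-linear excess risk bound

To control the last term of Eq. (5), we need an upper envelope of the model. Parameters far from the truth may exceed it by a large factor.

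**Assumption 1.** *There are constants $c\ge0$ and $S>0$ such that, for each $x$, some $g_x\ge0$ with $\int g_x\le S$ satisfies*
$$p(y|x,\theta)\le g_x(y)\,e^{cD(\theta)}\qquad\text{for all }y,\theta.$$
*When $D(\theta)=\infty$, this means $p_\theta\le g_x$ if $c=0$, and imposes nothing if $c>0$.*

The following is our main theorem.

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon>0$. Every posterior with $\mathrm{ER}\le\varepsilon$ satisfies*
$$\mathrm{PER}+\mathrm{BER}\le\varepsilon\Big(c+2+\max\Big\{2,\ln\frac S\varepsilon\Big\}\Big).\tag{6}$$
*The same statement holds conditionally on any $(x,\mathbf z^N)$. In particular, Eq. (2) implies*
$$\mathrm{PER}+\mathrm{BER}\le(\alpha+o(1))\,C_1\frac{\ln^2N}{N^\alpha}.$$

*Proof.* Apply Lemma 1 with $\beta=0$ and $b=e^{-\lambda}g_x$. The positive part in Eq. (5) is at most $cD(\theta)$, so for every $\lambda\ge2$,
$$\mathrm{BER}(x,\mathbf z^N)\le(\lambda+c)\,\mathrm{ER}(x,\mathbf z^N)+Se^{-\lambda}.\tag{7}$$
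This inequality is preserved by averaging. Take $\lambda=\max\{2,\ln(S/\varepsilon)\}$ and add $\mathrm{PER}\le\varepsilon$. ∎

For the usual likelihoods, Assumption 1 follows from the form of the output distribution alone.

**Lemma 2.** *Assumption 1 holds in the following cases, whatever the dependence of $p(\cdot|x,\theta)$ on $(x,\theta)$.*

1. *If $|\mathcal Y|=K$ and $\nu$ is arbitrary, then $(c,S)=(0,K)$.*
2. *If each $p_\theta$ is a log-concave density on $\mathbb R$ and $\nu$ is an arbitrary density, then $(c,S)=(3,432)$.*
3. *If $\nu$ and each $p_\theta$ are log-concave densities on $\mathbb R^m$, then $c$ and $S$ depend only on $m$.*
4. *If $\nu$ and each $p_\theta$ belong to a one-parameter exponential family with open natural parameter space, then $(c,S)=(1,9)$.*

For example, every $K$-class model satisfies
$$\mathrm{PER}+\mathrm{BER}\le\mathrm{ER}\,\big(2+\max\{2,\ln(K/\mathrm{ER})\}\big).$$
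Case 2 includes Gaussian and Laplace networks whose location and scale are both learned and unbounded [5]. Case 4 includes Poisson regression.

**Remark 1.** Suppose that $Y$ has $m$ coordinates that are independent under each $p_\theta$, as in pixelwise depth estimation. Suppose also that each coordinate satisfies Assumption 1 relative to the corresponding marginal $\nu_j$. We have $I(\theta;Y)\le\sum_jI(\theta;Y_j)$ and $\sum_j\mathrm{KL}(\nu_j|p_{\theta,j})\le D(\theta)$. Summing Eq. (7) therefore gives Eq. (6) with $mS$ in place of $S$, so the output dimension enters only through $\ln m$.

Under misspecification, ER includes the approximation error. For convex classes of logits, such as multinomial logistic regression, this error can be removed from the bound on EU.

**Corollary 1.** *Let $p(\cdot|x,\theta)$ be the softmax of $f_\theta(x)\in\mathbb R^K$, where $\{f_\theta\}$ is a convex set of $\nu$-integrable functions and $\nu$ is arbitrary. Let $\theta^*$ minimize $R(\theta)=-\mathbb E_\nu\ln p(Y|X,\theta)$. If $\mathbb E\,\mathbb E_qR(\theta)-R(\theta^*)\le\varepsilon$, then*
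$$\mathrm{BER}\le\varepsilon\big(1+\max\{2,\ln(K/\varepsilon)\}\big).$$

### 3.3 Optimal rates and constants

For a class of well-specified problems, let $\Phi(\varepsilon)$ be the supremum of $\mathrm{PER}+\mathrm{BER}$ over all problems in the class and all posteriors with $\mathrm{ER}\le\varepsilon$. This is the best bound that can replace Eq. (4) on that class.

**Theorem 2.** *As $\varepsilon\to0$, the following hold.*

*(a) For $K$-class models, uniformly over $K\ge2$ with $\varepsilon\ln(K/\varepsilon)\le2$,*
$$\Phi(\varepsilon)=\varepsilon\ln\frac{2(K-1)}{\varepsilon\ln(K/\varepsilon)}+o(\varepsilon).$$

*(b) For log-concave likelihoods on $\mathbb R^m$ with $m$ fixed,*
$$\Phi(\varepsilon)=\varepsilon\ln(1/\varepsilon)+\mathcal O\big(\varepsilon\ln\ln(1/\varepsilon)\big).$$

*(c) For Gaussian likelihoods on $\mathbb R$ whose mean and variance depend on $(x,\theta)$,*
$$\Phi(\varepsilon)=(2+o(1))\,\frac{\varepsilon\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

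*(d) For models on arbitrary output spaces that satisfy Eq. (3) for all $\rho\in\mathbb R$ with a fixed constant $\sigma>0$,*
$$\Phi(\varepsilon)=(1+o(1))\,\sigma\varepsilon\sqrt{2\ln(1/\varepsilon)}.$$

Parts (a) and (b) show that the logarithm in Theorem 1 and its coefficient are both optimal. Part (d) does not use Assumption 1. Under the usual two-sided, uniform sub-Gaussian condition, it replaces the bound $\sigma\sqrt{2\varepsilon}$ of Eq. (4) by the optimal one.

**Remark 2.** Some restriction on the model is necessary. If $\mathcal Y$ is unrestricted and only the average of $\sigma^2(x,\theta)$ is bounded, the order $\sqrt\varepsilon$ does occur, in an example with $e^{\Theta(1/\sqrt\varepsilon)}$ classes. For two-component Gaussian mixtures, $\Phi(\varepsilon)=\infty$ for every $\varepsilon>0$. Both examples are in Appendix A.5.

### 3.4 Application to variational inference

Let $\pi$ be a prior, $\mathcal Q$ a variational family and $\beta\in(0,1]$ an inverse temperature. Consider a measurable solution
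$$\hat q\in\operatorname*{argmin}_{q\in\mathcal Q}\Big\{-\frac1N\sum_{n=1}^N\mathbb E_q\ln p(Y_n|X_n,\theta)+\frac{\mathrm{KL}(q|\pi)}{\beta N}\Big\},\tag{8}$$
and define the deterministic quantity
$$r_N=\inf_{q\in\mathcal Q}\Big\{\mathbb E_q\mathbb E_XD(\theta)+\frac{\mathrm{KL}(q|\pi)}{\beta N}\Big\}.$$

**Theorem 3.** *(a) Let $\beta<1$. For every $K$-class model, data distribution, prior and variational family with $r_N\le\varepsilon$, the posterior $\hat q$ satisfies*
$$\mathrm{BER}\le\varepsilon\big(1+\max\{\lambda_\beta,\ln(K/\varepsilon)\}\big).\tag{9}$$

*(b) Let $N\ge1$ and $\beta\in(0,1]$, and let $K$ and $\varepsilon$ be as in Theorem 2(a). There are a finite well-specified $K$-class model and a prior for which mean-field VI is exact, $r_N\le\varepsilon$, and $\hat q$ satisfies*
$$\mathrm{ER}\le\varepsilon,\qquad\mathrm{PER}+\mathrm{BER}\ge\Phi(\varepsilon)-o(\varepsilon).$$
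*In particular, $\mathrm{BER}\ge(1-o(1))\,\varepsilon\ln(K/\varepsilon)$.*

The model in (b) depends on $N$ and $\varepsilon$. For $\beta=1$, $\hat q$ is the exact Bayesian posterior, so the logarithm is not caused by approximate inference.

As an example of (a), take a well-specified softmax model with $\theta\in\mathbb R^J$ and $\mathbb E|f_\theta(X)-f_{\theta^*}(X)|^2\le B^2|\theta-\theta^*|^2$. Let $\pi=\mathcal N(0,I)$ and let $\mathcal Q$ be the mean-field Gaussian family. The Hessian of log-sum-exp is at most $I$, so $D(\theta)\le|f_\theta-f_{\theta^*}|^2/2$. Choosing $q=\mathcal N(\theta^*,I/N)$ gives
$$r_N\le\frac{B^2J}{2N}+\frac{|\theta^*|^2+J\ln N}{2\beta N},$$
and hence $\mathrm{BER}=\mathcal O(\ln^2N/N)$. For logistic regression, this requires only a second moment of the features. The treatment of that model in [1] requires uniformly bounded logits and gives a square-root rate.

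**Remark 3.** The proof also gives Eq. (9), with $10$ in place of $\lambda_\beta$, for any posterior whose expected squared Hellinger risk is at most $\varepsilon$. Hellinger rates for untempered VI, such as those of [11], therefore also yield EU rates.

## 4 Relation to existing work

Xu and Raginsky [3] identified EU with an excess risk for exact Bayesian learning. The closest work to ours is [1, 2], from which we take the problem and the quantities in Eq. (1). Recent papers prove convergence of the mutual information under regularity conditions on likelihood ratios [14] and study its attainable values for finite ensembles [15].

Xu [12] bounded mutual information by the square root of lautum information when the log densities have finite range. Since BER does not involve $\nu$, we may minimize Eq. (7) over $\nu$. For $K$-valued $Y$, this gives $I\le U(1+\max\{2,\ln(K/U)\})$, where $U$ is the umlaut information [13], which never exceeds the lautum information.

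Several of our tools have earlier sources. Comparing the KL divergence with a weaker divergence through a bound or threshold on the density ratio is classical [16, 17]; see [18, 19] for sharp forms. Smoothing a reference density to bound that ratio is also standard [20]. For finite $\mathcal Y$, these two ideas can be combined to obtain the order $\varepsilon\ln(K/\varepsilon)$ up to a constant factor. To our knowledge, the optimal asymptotics in Theorem 2 and the uniform bounds for unbounded outputs are new.

The least $S$ in Assumption 1 is a penalized Shtarkov integral [7, 8]. Our lower bounds use on-off distributions, as in the theory of capacity per unit cost [21]. An expansion resembling Theorem 2(a) is known for the capacity of the low-power Poisson channel [22], whereas we optimize over the channel and over $\nu$ as well. The asymmetry of the KL divergence between two Gaussians is studied in [23]. Corollary 1 uses the Pythagorean inequality for Bregman divergences. The bound on $D_\beta$ in the proof of Theorem 3 is due to Zhang [9] and Alquier and Ridgway [10], and we reproduce its short proof.

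## 5 Conclusion

For the standard likelihoods, the mutual information of any approximate posterior is at most its excess risk times a logarithmic factor. We determined the optimal factor for four classes of models and obtained a sharp guarantee for tempered VI. The second-order term for log-concave likelihoods remains open.

## A Proofs of the results in Section 3

For $a,p\ge0$, let $d(a,p)=a\ln(a/p)-a+p\ge0$, with $d(0,p)=p$ and $d(a,0)=\infty$ for $a>0$. Put $d_0=d$ and
$$d_\beta(a,p)=\frac{(1-\beta)a+\beta p-a^{1-\beta}p^\beta}{\beta},\qquad0<\beta<1.$$
These functions are homogeneous of degree one, and $D_\beta(\theta)=\int d_\beta(\nu,p_\theta)$.

Write $\psi(u)=d(1,u)=u-1-\ln u$ and $\varphi_\beta(u)=d_\beta(u,1)$. Both vanish at $u=1$ together with their first derivatives, and
$$\psi''(u)=u^{-2},\qquad\varphi_\beta''(u)=(1-\beta)u^{-1-\beta}.$$
Consequently, $\varphi_\beta$ decreases on $[0,1]$, and
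$$\psi\le\varphi_0\ \text{ on }[1,\infty),\qquad\psi(u)\ge(1-u)^2/2\ \text{ on }(0,1].\tag{10}$$

For any function $r\ge0$, the identity $\mathbb E_qd(p_\theta,r)=\mathbb E_qd(p_\theta,p^q)+d(p^q,r)$ holds almost everywhere. Integrating gives the usual variational bound on mutual information, without normalization of $r$:
$$\mathrm{BER}(x,\mathbf z^N)=\mathbb E_q\int d(p_\theta,p^q)\le\mathbb E_q\int d(p_\theta,r).\tag{11}$$

### A.1 Proof of Lemma 1

We first show that
$$\psi(u)\le\lambda\varphi_\beta(u)+(\ln(1/u)-\lambda)_+\qquad(u\ge0).\tag{12}$$
Let $G=\lambda\varphi_\beta-\psi$, so that $G''(u)=u^{-2}(\lambda(1-\beta)u^{1-\beta}-1)$. Since $\lambda(1-\beta)\ge\ln7>1$, there is $u_0<1$ such that $G$ is concave on $(0,u_0]$ and convex on $[u_0,\infty)$. As $G(1)=G'(1)=0$, we have $G\ge0$ on $[u_0,\infty)$.

For $u\le1$, the inequality $1-u^\beta\le\beta\ln(1/u)$ gives
$$\varphi_\beta(u)\ge1-u-u^{1-\beta}\ln(1/u),$$
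which is an equality when $\beta=0$. At $w=e^{-\lambda}$, this yields
$$G(w)\ge1-(1+\lambda+\lambda^2)e^{-(1-\beta)\lambda}\ge0.$$
By concavity, $G\ge0$ on all of $[w,\infty)$. For $u<w$,
$$\psi(u)\le\psi(w)+\ln(w/u)\le\lambda\varphi_\beta(u)+\ln(1/u)-\lambda.$$
This proves Eq. (12).

Next, we claim that for all $a,b,p\ge0$,
$$d(p,a\vee b)\le\lambda d_\beta(a,p)+b\,\mathbf 1\{b>a\}+p\Big(\ln\frac p{a\vee b}-\lambda\Big)_+,\tag{13}$$
where the last term is zero if $p=0$. There are three cases.

- If $b>a\vee p$, then $d(p,b)\le b$.
- If $b\le a$ and $p=0$, the left side is $a$. This is at most $\lambda d_\beta(a,0)$ because $\lambda(1-\beta)>1$.
- If $b\le a\vee p$ and $p>0$, put $v=(a\vee b)/p$. Either $v=a/p$ or $a/p<v\le1$, so $\varphi_\beta(v)\le\varphi_\beta(a/p)$. Apply Eq. (12) at $v$ and multiply by $p$.

Integrating Eq. (13) and using Eq. (11) with $r=\nu\vee b$ proves the lemma. ∎

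### A.2 Proof of Lemma 2

Fix $x$. In case 1, take $g_x=1$. In cases 2 and 3, write $f=p_\theta$ and assume $D=D(\theta)<\infty$. Assumption 1 is invariant under invertible affine changes of $y$.

**Case 2.** Normalize so that $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$ each have $\nu$-probability $1/3$. Let $P_1,P_2,P_3$ be their probabilities under $f$. Data processing gives $e^{-3D}\le27P_1P_2P_3$.

Replace $f$ by its upper semicontinuous version, which only increases it, and let $h=f(y_0)$ be its maximum. If $f(y)=he^{-s}>0$, log-concavity on the segment from $y_0$ to $y$ gives
$$1\ge h|y-y_0|\int_0^1e^{-sv}\,dv\ge\frac{h|y-y_0|}{1+s}.$$
Thus $f(y)\le he^{1-h|y-y_0|}$ for all $y$. Integrating over the outer interval farther from $y_0$ gives $P_1P_3\le e^{1-h(1+|y_0|)}$. Also $P_2\le2h$. Therefore
$$f(y)e^{-3D}\le27\cdot he^{1-h|y|+h|y_0|}\cdot2h\cdot e^{1-h-h|y_0|}=54e^2h^2e^{-h(1+|y|)}\le\frac{216}{(1+|y|)^2},$$
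where the last step maximizes over $h$. The right side has integral $432$.

**Case 3.** Normalize $\nu$ to have mean zero and identity covariance. By [24, Theorem 5.14], there is $a_m>0$ such that every log-concave density with this normalization is at least $a_m$ on $\{|y|\le1/9\}$. Let $B=\{|y|\le1/18\}$. Below, $C,C'\ge1$ depend only on $m$.

Since $\int\nu(\ln(f/\nu))_+\le\int f=1$, we have $\int\nu(\ln(\nu/f))_+\le D+1$. For $z\in B$, Jensen's inequality on $z+B$ gives
$$-\ln f(z)\le\frac1{\mathrm{vol}(B)}\int_{z+B}(-\ln f)\le\ln\frac1{a_m}+\frac{D+1}{a_m\mathrm{vol}(B)}.$$
Hence $f\ge f_0:=e^{-C(1+D)}$ on $B$.

Fix $y$, and put $h=f(y)$ and $v_0=1/(2m+2)$. The set
$$\{vy+z:\ v_0\le v\le2v_0,\ z\in B/2\}$$
is the sum of a ball and a segment of length $v_0|y|$, so its volume is at least $(1+|y|)/C'$. Each of its points has the form $vy+(1-v)z'$ with $z'\in B$. By log-concavity, $f\ge f_0\min\{h^{v_0},h^{2v_0}\}$ on this set. Since $\int f=1$,
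$$\min\{h^{v_0},h^{2v_0}\}\le\frac{C'}{f_0(1+|y|)},\qquad\text{so}\qquad f(y)\le\frac{(C'/f_0)^{2m+2}}{(1+|y|)^{m+1}}.$$
This is an integrable envelope with $c=(2m+2)C$.

**Case 4.** If the sufficient statistic $T$ is constant, there is nothing to prove. Otherwise, write the family as $p_\eta=\nu e^{\eta T-A(\eta)}$ with $\mathbb E_\nu T=0$. Then $\mathrm{KL}(\nu|p_\eta)=A(\eta)$, and $A$ is strictly convex with minimum $A(0)=0$.

The function $A$ tends to infinity at both ends of the parameter interval. At an infinite end this follows from convexity. At a finite end it follows from Fatou's lemma, because the interval is open. For each integer $k\ge1$, choose $\eta_{-k}<0<\eta_k$ with $A(\eta_{\pm k})=k$.

If $k\le A(\eta)<k+1$ for an integer $k\ge0$, then $e^{\eta T}\le e^{\eta_{k+1}T}+e^{\eta_{-k-1}T}$. Hence
$$p_\eta e^{-A(\eta)}\le e^{1-k}\big(p_{\eta_{k+1}}+p_{\eta_{-k-1}}\big).$$
The sum of the right side over $k\ge0$ is an envelope with integral $2e/(1-e^{-1})<9$. ∎

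### A.3 Proof of Corollary 1

Put $\Delta=f_\theta(X)-f_{\theta^*}(X)$. The softmax formula gives
$$R(\theta)-R(\theta^*)=\mathbb E_X\mathrm{KL}(p_{\theta^*}|p_\theta)+\mathbb E_\nu\big[\langle p_{\theta^*},\Delta\rangle-\Delta_Y\big].$$
By dominated convergence, the last term is the right derivative of the risk along $f_{\theta^*}+s(f_\theta-f_{\theta^*})$ at $s=0$. It is nonnegative because the class is convex and $\theta^*$ is optimal. Thus $\mathbb E\,\mathbb E_q\mathrm{KL}(p_{\theta^*}|p_\theta)\le\varepsilon$.

The left side of Eq. (7) does not involve $\nu(\cdot|x)$, so we may apply that inequality with $p_{\theta^*}$ in place of $\nu$ and $(c,S)=(0,K)$. Averaging and taking $\lambda=\max\{2,\ln(K/\varepsilon)\}$ completes the proof. ∎

### A.4 Proof of Theorem 2

Each upper bound below is affine in $\mathrm{ER}(x,\mathbf z^N)$, with coefficients independent of $(x,\mathbf z^N)$, so it can be averaged. Each lower bound uses a single input and a posterior that ignores the data. We write $L=\ln(1/\varepsilon)$. We also use the following consequence of data processing, valid for distributions $p,r$ and any event $E$:
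$$\mathrm{KL}(p|r)\ge p(E)\ln(1/r(E))-\ln2.\tag{14}$$

**(a) Upper bound.** For $\lambda\ge2$, define
$$\kappa=\tfrac12(\lambda-1)(1-e^{-\lambda})^2,\qquad\zeta=(1+\lambda+\lambda^2)e^{-\lambda},\qquad b=e^{\zeta-\lambda-2}/\kappa.$$
We claim that if $b\le1/K$, then
$$\mathrm{BER}(x,\mathbf z^N)\le\lambda\,\mathrm{ER}(x,\mathbf z^N)+(K-1)b.\tag{15}$$

Put $r_y=\nu_y\vee b$ and fix $p=p_\theta$ with $D(\theta)<\infty$. Consider the disjoint sets
$$T=\{y:p_y>e^\lambda r_y\},\qquad U=\{y:\nu_y>p_y\}.$$
Let $t=\sum_{y\in T}p_y$ and $F_y=d(p_y,r_y)-\lambda d(\nu_y,p_y)$.

- For $y\notin T\cup U$, Eq. (13) gives $F_y\le b\,\mathbf 1\{\nu_y<b\}$.
- For $y\in U$, Eq. (10) gives $d(p_y,r_y)\le d(\nu_y,p_y)$ if $\nu_y\ge b$, and otherwise $d(p_y,r_y)\le b$. Thus $F_y\le b\,\mathbf 1\{\nu_y<b\}-(\lambda-1)d(\nu_y,p_y)$.
- For $y\in T$, we have $d(p_y,r_y)\le p_y(\ln(t/b)-1+e^{-\lambda})$ and $d(\nu_y,p_y)\ge p_y\varphi_0(e^{-\lambda})=p_y(1-(1+\lambda)e^{-\lambda})$. Thus $F_y\le p_y(\ln(t/b)-1-\lambda+\zeta)$.

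The mass that $p$ adds on $T$ must be removed from $U$, so $\sum_U(\nu_y-p_y)\ge(1-e^{-\lambda})t$. By Eq. (10) and the Cauchy–Schwarz inequality,
$$(\lambda-1)\sum_Ud(\nu_y,p_y)\ge\frac{\lambda-1}2\sum_U\frac{(\nu_y-p_y)^2}{\nu_y}\ge\kappa t^2.$$
At most $K-1$ classes have $\nu_y<b$. Therefore
$$\sum_yF_y\le(K-1)b+t\big[\ln(t/b)-1-\lambda+\zeta-\kappa t\big],$$
where the last term is zero if $t=0$. Since $\ln t-\kappa t\le-1-\ln\kappa$, the choice of $b$ makes the bracket nonpositive. Eq. (11) now gives Eq. (15).

Put
$$L_K=\ln\frac K\varepsilon,\qquad\Gamma=\ln\frac{2(K-1)}{\varepsilon L_K},\qquad\lambda=\Gamma-2.$$
Uniformly in $K$, we have $L_K\to\infty$ and $\Gamma=L_K-\ln L_K+\mathcal O(1)$. Hence
$$(K-1)b=\frac{\varepsilon L_Ke^\zeta}{2\kappa}=(1+o(1))\varepsilon.$$
For small $\varepsilon$, the conditions $\lambda\ge2$ and $b\le1/K$ hold. Eq. (15) and $\mathrm{PER}\le\varepsilon$ give $\Phi(\varepsilon)\le\varepsilon(\Gamma+o(1))$.

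**(a) Lower bound.** Label the classes $0,\dots,K-1$, and let $\mathbf e_j$ be the point mass at $j$. Put
$$t=\frac2{L_K},\qquad\delta=\frac{\varepsilon}{-\ln(1-t)}<\frac{\varepsilon L_K}2\le1.$$
Let $\nu=P_0=\mathbf e_0$ and $P_j=(1-t)\mathbf e_0+t\mathbf e_j$ for $j\ge1$. Give weight $1-\delta$ to $P_0$ and weight $\delta/(K-1)$ to each other $P_j$.

Then $\mathrm{ER}=\varepsilon$ and $\mathrm{PER}=-\ln(1-\delta t)\ge\delta t$. Keeping only the classes $j\ge1$ in the equality of Eq. (11) gives
$$\mathrm{BER}\ge\delta t\ln\frac{K-1}\delta\ge\delta t\,\Gamma.$$
Since $\delta t=\varepsilon(1-L_K^{-1}+\mathcal O(L_K^{-2}))$ and $\Gamma/L_K\to1$,
$$\mathrm{PER}+\mathrm{BER}\ge\delta t(1+\Gamma)=\varepsilon(\Gamma+o(1)).$$

**(b)** The upper bound follows from Theorem 1 and case 3 of Lemma 2. For the lower bound, take $t$ and $\delta$ as above with $K=2$. Let $\nu$ be uniform on $[0,1]^m$ and let $P$ be uniform on $[0,(1-t)^{-1}]\times[0,1]^{m-1}$. Give them weights $1-\delta$ and $\delta$, so that $\mathrm{ER}=\varepsilon$. The map $y\mapsto\mathbf 1\{y_1>1\}$ produces the binary example from (a), and data processing gives the result.

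**(c) Upper bound.** Normalize so that $\nu=\mathcal N(0,1)$, and let $p=\mathcal N(u,v)$ with variance $v$. Then
$$2\,\mathrm{KL}(p|\nu)=\psi(v)+u^2,\qquad2D=\psi(1/v)+u^2/v.$$
For $v\ge1$, Eq. (10) gives $\psi(v)\le\varphi_0(v)=v\psi(1/v)$. For $v\le1$, we have $\psi(1/v)-\psi(v)=1/v-v+2\ln v\ge0$. Also $2D\ge\ln v-1$. Hence
$$\mathrm{KL}(p|\nu)\le(v\vee1)D\le e^{2D+1}D.$$

Take $g_x$ from case 2 of Lemma 2 and put $r=\nu\vee(\varepsilon g_x/432)$. Since $\int r\le1+\varepsilon$,
$$\int d(p,r)\le\varepsilon+\min\big\{e^{2D+1}D,\ \ln(432/\varepsilon)+3D\big\}.$$
Let $\tau=\frac12\ln L-\ln\ln L$. Use the first entry of the minimum when $D\le\tau$ and the second when $D>\tau$. The minimum is then at most
$$D\max\Big\{\frac{eL}{\ln^2L},\ \frac{L+\ln432}\tau+3\Big\}=(2+o(1))\frac L{\ln L}\,D.$$
Apply Eq. (11) and add $\mathrm{PER}\le\varepsilon$.

**(c) Lower bound.** Let $\nu=\mathcal N(0,1)$ and $P=\mathcal N(0,L\ln L)$. Give $P$ the weight
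$$\delta=\frac{\varepsilon}{\mathrm{KL}(\nu|P)}=(2+o(1))\frac\varepsilon{\ln L},$$
and give the remaining weight to $\nu$. Then $\mathrm{ER}=\varepsilon$. For $E=\{|y|>\sqrt{2L}\}$, we have $P(E)\to1$ and $p^q(E)\le2e^{-L}+\delta\le3\varepsilon$ for small $\varepsilon$. By Eq. (14),
$$\mathrm{BER}\ge\delta\,\mathrm{KL}(P|p^q)\ge(1-o(1))\,\delta L.$$

**(d) Upper bound.** If $D(\theta)<\infty$, then $\nu\ll p_\theta$, so $\mathbb Ee^{-\ell_\theta}=1$. Eq. (3) at $\rho=-1$ gives $\mathbb E\ell_\theta\le\sigma^2/2$. For $\varepsilon\le1$, take $\lambda=2+\sigma^2/2+\sigma\sqrt{2L}$. The Chernoff bound gives
$$\mathbb E(\ell_\theta-\lambda)_+\le\int_{\sigma\sqrt{2L}}^\infty e^{-v^2/(2\sigma^2)}\,dv\le\sigma\sqrt{\pi/2}\,e^{-L}\le2\sigma\varepsilon.$$
Lemma 1 with $\beta=0$ and $b=0$ yields
$$\mathrm{PER}+\mathrm{BER}\le\varepsilon\big(\sigma\sqrt{2L}+3+2\sigma+\sigma^2/2\big).$$

**(d) Lower bound.** The Kearns–Saul inequality [25, 26] states that, for $V\sim\mathrm{Bernoulli}(t)$ with $0<t<1/2$ and all $\rho\in\mathbb R$,
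$$\ln\mathbb Ee^{\rho(V-t)}\le\frac{(1-2t)\rho^2}{4\ln((1-t)/t)}.$$
Put
$$\delta=e^{-L^{2/3}},\qquad t=1-e^{-\varepsilon/\delta},\qquad M=\sigma\sqrt{2\ln((1-t)/t)}.$$
Then $t\to0$, $\delta t\sim\varepsilon$ and $M\sim\sigma\sqrt{2L}$.

Let $P=\mathrm{Bernoulli}(t)$ and $\nu=\mathrm{Bernoulli}(s)$, where $s/(1-s)=e^{-M}t/(1-t)$. The two values of $\ln(P/\nu)$ differ by $M$, so Eq. (3) holds with the constant $\sigma$ for all $\rho$. Give weight $\delta$ to $P$ and weight $1-\delta$ to $\nu$. Since $\nu/P\le1/(1-t)$, we have $\mathrm{ER}\le\varepsilon$.

For small $\varepsilon$, we have $s\le2te^{-M}$ and $\delta\le e^{-M}$, so $p^q(1)\le3te^{-M}$. Therefore
$$\mathrm{BER}\ge\delta\,d(t,p^q(1))\ge\delta t(M-\ln3-1)=(1-o(1))\,\sigma\varepsilon\sqrt{2L}.\qquad∎$$

### A.5 The examples in Remark 2

Let $\mathcal Y=\{0,\dots,M\}$ with $M\ge3$. Put $\nu(0)=1-1/M$ and $\nu(j)=M^{-2}$ for $j\ge1$. Let $P_j=(\nu+\mathbf e_j)/2$ and $\delta=1/\ln^2M$. Give weight $1-\delta$ to $\nu$ and weight $\delta/M$ to each $P_j$, $j\ge1$.

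The range of $\ln(P_j/\nu)$ has length $\ln(1+M^2)$. By Hoeffding's lemma, Eq. (3) holds with average parameter $\delta\ln^2(1+M^2)/4<2$. Since $\nu/P_j\le2$, we have $\mathrm{ER}\le\delta\ln2$. Symmetry gives $p^q(j)\le1/M$, so Eq. (14) yields
$$\mathrm{BER}\ge\delta\big(\tfrac12\ln M-\ln2\big)=\tfrac12\sqrt\delta-\delta\ln2.$$

For the second example, let $\nu=\mathcal N(0,1)$ and $t=1-e^{-\varepsilon}$. Put equal weights on $(1-t)\nu+t\,\mathcal N(jR,1)$ for $j=1,\dots,M$. Then $\mathrm{ER}\le\varepsilon$. Rounding $Y/R$ to the nearest point of $\{0,\dots,M\}$ and using data processing gives $\liminf_{R\to\infty}\mathrm{BER}\ge t\ln M$. This is unbounded in $M$.

### A.6 Proof of Theorem 3

**(a)** Put
$$\Delta_\theta=\mathbb E_XD_\beta(\theta)\in[0,1/\beta],\qquad W_\theta=\sum_{n=1}^N\ln\frac{\nu(Y_n|X_n)}{p(Y_n|X_n,\theta)}.$$
Independence gives $\mathbb Ee^{-\beta W_\theta}=(1-\beta\Delta_\theta)^N\le e^{-\beta N\Delta_\theta}$. Thus $V=\mathbb E_\pi e^{\beta N\Delta_\theta-\beta W_\theta}$ has expectation at most one.

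Fix $q\in\mathcal Q$ for which the expression defining $r_N$ is finite. The Donsker–Varadhan inequality, the optimality of $\hat q$ in Eq. (8), and $\ln V\le V-1$ give
$$\beta N\,\mathbb E_{\hat q}\Delta_\theta\le\beta\,\mathbb E_{\hat q}W_\theta+\mathrm{KL}(\hat q|\pi)+\ln V\le\beta\,\mathbb E_qW_\theta+\mathrm{KL}(q|\pi)+V-1.$$
Taking expectations and then the infimum over $q$ shows that $\mathbb E\,\mathbb E_{\hat q}\Delta_\theta\le r_N\le\varepsilon$.

Now apply Lemma 1 with the constant floor $b=e^{-\lambda}$. Its last term vanishes because $p_\theta\le1$. Averaging gives $\mathrm{BER}\le\lambda\varepsilon+Ke^{-\lambda}$, and $\lambda=\max\{\lambda_\beta,\ln(K/\varepsilon)\}$ proves Eq. (9). This step uses only the bound on the average of $D_\beta$, so its case $\beta=1/2$ proves Remark 3.

**(b)** Take $P_0,\dots,P_{K-1}$ and their weights $w$ from the lower bound of Theorem 2(a). Let $X$ be uniform on $\{1,\dots,M\}$ with $M\ge NL_K^2$, and set
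$$\theta\in\{0,\dots,K-1\}^M,\qquad p(\cdot|x,\theta)=P_{\theta_x},\qquad\pi=w^{\otimes M},\qquad\theta^*=0.$$
Let $\mathcal Q$ consist of all product distributions. The choice $q=\pi$ shows that $r_N\le\varepsilon$.

The unrestricted minimizer of Eq. (8) is proportional to $\pi(\theta)\prod_np(Y_n|X_n,\theta)^\beta$. It is a product distribution, so it equals $\hat q$. Every observed label is $0$, which can only increase the weight of $P_0$ in each coordinate. Hence $\mathrm{ER}\le\varepsilon$.

With probability at least $1-N/M$, the test input does not occur in the training data. On that event, $\theta_X$ has posterior distribution $w$. Since the conditional PER and BER are nonnegative,
$$\mathrm{PER}+\mathrm{BER}\ge(1-L_K^{-2})\,\varepsilon(\Gamma+o(1))=\Phi(\varepsilon)-o(\varepsilon).$$
The last assertion follows from $\mathrm{PER}\le\varepsilon$ and $\Gamma/L_K\to1$. ∎
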